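# Bounds on the Second-Order Term in the Size of Selection Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, a smallest comparator network that selects the $k$ largest of $n$ inputs has $n\lceil\log(k+1)\rceil$ comparators plus an excess that is at most polylogarithmic in $n$. Pairwise selection networks are usually analyzed when $k$ is a power of two. We ask what the excess is for the other values of $k$, and show that it is governed by the number $a$ of leading ones in the binary expansion of $k-1$. For every fixed $k$ that is not a power of two, the excess is $\Omega(\log^a n)$ and $o(\log^{a+1}n)$. If all remaining digits of $k-1$ are zeros, it equals $(1+o(1))\log^a n/a!$. It is not always a power of $\log n$: for $k=12$ it is $\Theta(\log n\log\log n)$.

## 1 Introduction

A selection network brings the $k$ largest of its $n$ inputs to its first $k$ outputs by a sequence of comparisons fixed in advance. Let $U(n,k)$ be the least size of such a network, and put
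$$J=\lceil\log(k+1)\rceil,\qquad E(n,k)=U(n,k)-Jn .$$
Alekseev [1] proved that $U(n,k)\ge J(n-k)$. Yao [10] showed that, for fixed $k$, the *excess* $E(n,k)$ is $O((\log n)^{\lceil\log((k+1)/3)\rceil})$, and that $E(n,3)=\log n+O(1)$. Knuth [6] surveys this work.

Deleting the largest input, in the manner of Van Voorhis [9], adds logarithmic terms to Alekseev's bound. A recent bound of this order is $E(n,5)\ge\log n-O(1)$, due to Tomar and quoted by Oliveira [7], who also gives exact sizes for small $n$. We know of no earlier lower bound on the excess that grows faster than $\log n$.

Selection networks are also used to translate constraints $x_1+\dots+x_n<k$ for SAT-solvers. Codish and Zazon-Ivry [4] derived such networks from Parberry's pairwise sorter [8]. Karpiński and Piotrów [5] made their mergers smaller and proved that the standard encoding of any selection network is arc-consistent. Their construction assumes that $k$ is a power of two, so that each splitter can halve it exactly. This suggests a question. For the other values of $k$, how much work has to remain after the splitters, and can a network of a different shape avoid it?

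We give a new way to finish the selection after the splitters, and lower bounds that hold for all networks. Let $k$ be fixed and not a power of two, and write $k-1$ in binary as
$$k-1=\underbrace{1\cdots1}_{a}\,\underbrace{0*\cdots*}_{s},\qquad\text{so that}\quad k=2^J-2^s+r,\quad J=a+s,\quad 1\le r\le 2^{s-1}. \tag{1}$$
Put $\lambda=J-\log(2^J-k+1)$. Then $a\le\lambda<a+1$, with $\lambda=a$ exactly when $r=1$. We prove that, for some $\delta=\delta(k)>0$,
$$\frac{r-o(1)}{a!}\log^a n\;\le\;E(n,k)\;\le\;\frac1{a!}\log^a n+O(\log^{\lambda-\delta}n).$$
For $k=2^J-1$ this shows that Yao's exponent is optimal, and it gives the leading constant. For all other $k$ under consideration, except $k=5$, it lowers that exponent. We also find the order of the excess for $k=2^J-2$ with $J\ge3$, and for $k=2^J-4$ with $J\ge4$. The table gives examples.

| $k$ | $k-1$ in binary | Yao's bound | $E(n,k)$ |
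|---|---|---|---|
| 6 | 101 | $O(\log^2n)$ | $\Theta(\log n)$ |
| 7 | 110 | $O(\log^2n)$ | $\sim\frac12\log^2n$ |
| 9 | 1000 | $O(\log^2n)$ | $\sim\log n$ |
| 12 | 1011 | $O(\log^3n)$ | $\Theta(\log n\log\log n)$ |
| 13 | 1100 | $O(\log^3n)$ | $\sim\frac12\log^2n$ |
| 15 | 1110 | $O(\log^3n)$ | $\sim\frac16\log^3n$ |
| 1025 | 10000000000 | $O(\log^9n)$ | $\sim\log n$ |

Section 2 fixes the notation, and Section 3 recalls what the splitters achieve. The new networks are constructed in Section 4, and their comparators are counted in Section 5. Section 6 contains the lower bounds.

## 2 Preliminaries

Logarithms are binary, $d=\lceil\log n\rceil$, $[d]=\{1,\dots,d\}$ and $z_+=\max\{z,0\}$. The number $k$ is fixed and is not a power of two, and $J,a,s,r,\lambda$ are as above. Asymptotic statements refer to $n\to\infty$, with constants that may depend on $k$.

**Definition 1 (comparator network).** A network $f$ on $n$ lines is a sequence of comparators. Each comparator joins two lines and puts the maximum of their values on the earlier line (its *upper output*) and the minimum on the later one (its *lower output*). The size $|f|$ is the number of comparators.

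**Definition 2 (selection network).** A network is a *$k$-selection network* if, on every input, its first $k$ outputs are the $k$ largest values in nonincreasing order.

This is the convention of [5]. Dropping the order of the selected values, as in [1, 10], changes $U(n,k)$ by $O(1)$.

**Observation 1.** If, for each $i\le k$, all binary inputs with $i$ ones give the same output, then the network is a $k$-selection network.

Indeed, a sorted input is left unchanged, so the common output is $1^i0^{n-i}$. The usual zero-one argument [6] does the rest.

When we apply a network to a subset of the lines, we take these lines in increasing order. *Naive selection* on $N$ lines computes a maximum $k$ times and uses at most $kN$ comparators.

## 3 Cascades of splitters

The material of this section is known in substance. The network below is the splitter recursion of [4, 5, 8] with the mergers left out.

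Number the lines $0,\dots,n-1$, and name the line $\sum_{i\in A}2^{i-1}$ by the set $A\subseteq[d]$. Every subset of a name is a name. *Layer $j$* consists of the lines with $|A|=j$, and $N_j\le\binom dj$ is its size.

**Network 1 ($cascade^n_h$).** For $i=1,\dots,d$, perform the following round: for every line $A$ with $i\in A$ and $|A\cap[i-1]|<h$, compare the lines $A\setminus\{i\}$ and $A$.

Line $A$ receives a lower output $\min\{|A|,h\}$ times. Hence
$$|cascade^n_h|=hn-\sum_{j<h}(h-j)N_j. \tag{2}$$

**Lemma 1.** On a binary input with fewer than $2^h$ ones, the family of lines that carry 1 after $cascade^n_h$ is closed under taking subsets. In particular, the layers $j\ge h$ carry only zeros.

*Proof.* Let $v_i(A)$ be the value on line $A$ after round $i$, and let $v_i(A)=0$ if $A$ names no line. We show by induction on $i$ that $v_i(A)\le v_i(A\setminus\{j\})$ for all $j\le i$.

Assume this for $i-1$. If $|A\cap[i-1]|\ge h$, then $v_{i-1}(A)=0$, since otherwise there would be $2^h$ ones. So whenever $i\in A$ and round $i$ omits the pair $A\setminus\{i\},A$, this pair is already in order. Consequently, for every $A\ni i$, the values $v_i(A\setminus\{i\})$ and $v_i(A)$ are the maximum and the minimum of the two previous values. This gives the inequality for $j=i$. The inequalities for $j<i$ survive because maximum and minimum are monotone. ∎

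**Lemma 2 (Yao [10]).** For fixed $h\ge1$ and $N\ge2^h$, there is a $(2^h-1)$-selection network on $N$ lines of size at most $hN+O(\log^{h-1}N)$.

*Proof.* Apply $cascade^N_h$, and then naive selection on the $O(\log^{h-1}N)$ lines of the layers $j<h$. Use Lemma 1, Observation 1 and (2). ∎

## 4 New selection networks

After $cascade^n_J$, a line of layer $j$ has used $j$ of its $J$ comparators. By Lemma 2, the other $J-j$ are enough if the line belongs to a class that never holds $2^{J-j}$ ones. By Lemma 1, a class has this property if any $2^{J-j}$ of its members have more than $k$ subsets altogether. We therefore look for a partition of each layer into few such classes.

**Definition 3 (spread family).** Let $\gamma>0$ be real and let $m\ge2$ be an integer. A family of $j$-element sets is *$(\gamma,m)$-spread* if, for $2\le i\le m$, the union of any $i$ of its members has more than $j+\gamma(i-1)$ elements.

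The next lemma is a routine colouring version of the random construction of Brown, Erdős and Sós [3].

**Lemma 3.** For fixed $j,\gamma,m$, the $j$-element subsets of $[d]$ can be partitioned into $O(d^\gamma)$ families that are $(\gamma,m)$-spread.

*Proof.* Colour the sets independently and uniformly with $Q=\lceil Cd^\gamma\rceil$ colours. Consider each collection of $i$ sets, $2\le i\le m$, whose union has at most $j+\gamma(i-1)$ elements. Call the event that it is monochromatic *bad*. This event has probability $Q^{1-i}$.

A given set lies in $O(d^{\gamma(i-1)})$ such collections of size $i$. So, for a large constant $C$, the bad events involving a given set have total probability at most $1/(4m)$. The bad events that share a set with a given bad event then have total probability at most $1/4$.

The local lemma [2, Lemma 5.1.1] says that all bad events can be avoided if there are numbers $x_B\in[0,1)$ with $\Pr B\le x_B\prod(1-x_{B'})$, where $B'$ runs over the other bad events sharing a set with $B$. Take $x_B=2\Pr B$. Each product is then at least $1/2$, as required. ∎

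For real $q>0$ let
$$T(q)=\sum_{0\le t<q}\binom qt ,$$
where $t$ runs over integers. If $q$ is an integer, then $T(q)=2^q-1$. In general $T(q)<2^q$, because Taylor's formula for $(1+x)^q$ at $x=1$ has the positive remainder $\binom q{\lceil q\rceil}\xi^{q-\lceil q\rceil}$, with $1<\xi<2$.

**Lemma 4.** Let $0<\gamma<j$, and let $m$ distinct $j$-element sets $A_1,\dots,A_m$ form a $(\gamma,m)$-spread family. Then at least $m2^j-(m-1)T(j-\gamma)$ sets are contained in some $A_i$.

*Proof.* Put $q=j-\gamma$. For a set $F$, let $I_F=\{i:F\subseteq A_i\}$, and let
$$D_t=\sum_{|F|=t}(|I_F|-1)_+ .$$
The number in question is $m2^j-\sum_tD_t$. We have $D_0=m-1$. Two members of the family share fewer than $q$ elements, so $D_t=0$ for $t\ge q$.

Let $|F|=t$ and $|I_F|=p\ge2$. Counting the elements outside $F$ with their multiplicities gives
$$\sum_{v\notin F}(|I_{F\cup\{v\}}|-1)_+=p(j-t)-\Big(\Big|\bigcup_{i\in I_F}A_i\Big|-t\Big)\le(q-t)(p-1).$$
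If $|I_F|\le1$, the left side is zero. Summing over $F$, we get $(t+1)D_{t+1}\le(q-t)D_t$. Hence $D_t\le(m-1)\binom qt$ for $t<q$. ∎

**Network 2 ($spread\_sel^n_k$).** The parameters are a set $P\subseteq\{1,\dots,J-1\}$ and, for each $j\in P$, an integer $h_j\ge1$ and a real $\gamma_j\in(0,j)$ such that
$$(2^{h_j}-1)\,T(j-\gamma_j)<2^{h_j+j}-k. \tag{3}$$

1. Apply $cascade^n_J$ and discard the layers $j\ge J$.
2. For each $j\in P$, partition layer $j$ into $O(d^{\gamma_j})$ classes that are $(\gamma_j,2^{h_j})$-spread. To each class with at least $2^{h_j}$ lines apply the network of Lemma 2 with $h=h_j$, and discard all but the first $2^{h_j}-1$ lines of the class.
3. Apply naive selection to the lines that have not been discarded.

**Theorem 1.** Network 2 is a $k$-selection network.

*Proof.* Take a binary input with at most $k$ ones. By Lemma 1, step 1 discards only zeros. Suppose that a class of layer $j\in P$ then holds at least $2^{h_j}$ ones. By Lemmas 1 and 4, the total number of ones is at least $2^{h_j+j}-(2^{h_j}-1)T(j-\gamma_j)$. By (3) this exceeds $k$, a contradiction. So step 2 also discards only zeros. Step 3 moves the ones to the first remaining lines, and Observation 1 applies. ∎

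## 5 Sizes of the new networks

A class has at most $d^J$ lines. So in step 2, layer $j$ costs at most $h_jN_j+O(d^{\gamma_j}\log^{h_j-1}d)$ comparators, and it passes $O(d^{\gamma_j})$ lines to step 3. Together with (2) this gives
$$|spread\_sel^n_k|\le Jn+\sum_{j\in P}(h_j+j-J)N_j+O\Big(\sum_{j\in P}d^{\gamma_j}\log^{h_j-1}d+\sum_{j<J,\;j\notin P}d^j\Big). \tag{4}$$

**Theorem 2.** Let $k$ be fixed and not a power of two, with parameters as in (1).

(a) For some $\delta>0$, we have $E(n,k)\le\frac1{a!}\log^an+O(\log^{\lambda-\delta}n)$.

(b) If $s\ge2$ and $r\le2^{\lfloor s/2\rfloor}+2^{\lceil s/2\rceil}-2$, then $E(n,k)=O(\log^an\,(\log\log n)^{s-2})$.

*Proof.* (a) Take $P=\{a,\dots,J-1\}$. Since $T(q)<2^q$, condition (3) follows from
$$(2^{h_j}-1)2^{j-\gamma_j}<2^{h_j+j}-k. \tag{5}$$
For $j>a$, let $h_j=J-j$. Here $j>\lambda$, so at $\gamma_j=\lambda$ the left side of (5) is $2^J-k+1-2^{j-\lambda}<2^J-k$. For $j=a$, let $h_a=J-a+1$. At $\gamma_a=1$ the left side is less than $2^J$, while the right side is $2^{J+1}-k>2^J$.

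These inequalities are strict. So for a small $\delta\in(0,1/2)$ they still hold with $\gamma_a=1-2\delta$ and with $\gamma_j=\lambda-2\delta$ for $j>a$. For this choice the first sum in (4) is $N_a\le d^a/a!$, and the error term is $O(d^{\lambda-\delta})$. Replacing $d^a$ by $\log^an$ costs only $O(d^{a-1})$.

(b) Take $P=\{a+1,\dots,J-1\}$, $h_j=J-j$ and $\gamma_j=a$. With $q=j-a$ we have $h_j+q=s$, and (3) becomes $(2^{h_j}-1)(2^q-1)<2^s-r$. This is equivalent to $r\le2^{h_j}+2^q-2$, which follows from the assumption. The first sum in (4) vanishes, and $h_j-1\le s-2$. ∎

## 6 Lower bounds for selection networks

Let $f$ be a $k$-selection network of size $U(n,k)$, and put
$$L=|f|-J(n-k)+k=E(n,k)+O(1).$$
We first show that $L$ bounds the number of wires that are unusually easy to set to 1. We then show that many such wires must exist.

### 6.1 Light wires

A *wire* is an input of the network or an output of a comparator. The following definition and observation are Alekseev's argument [1, 6].

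**Definition 4 (level, witness).** The inputs of the network have *level* 0. If a comparator has inputs $u,v$ with levels $\ell(u)\le\ell(v)$, then its upper output has level $\ell(u)$ and its lower output has level $\ell(v)+1$. A set $S$ of inputs is a *witness* of a wire if the wire carries 1 when the inputs in $S$ are 1 and the others are 0.

A witness of either input of a comparator is a witness of its upper output. The union of witnesses of both inputs is a witness of its lower output. Each comparator increases the sum of levels by one. This gives:

**Observation 2.** Every wire $e$ has a witness of size at most $2^{\ell(e)}$. The levels of the outputs of $f$ add up to $|f|$. The last $n-k$ outputs have no witness of size at most $k$, so their levels are at least $J$. In particular, $L\ge k$.

**Definition 5 (light wire).** Let $X$ be a set of at most $r$ inputs, and put $\rho_X=(k-|X|)/2^J$. A wire $e$ is *$X$-light* if it has a witness $S$ with $|S\setminus X|\le\rho_X2^{\ell(e)}$.

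By (1), we have $\rho_X\ge1-2^{-a}\ge1/2$.

**Lemma 5.** For every set $X$ of at most $r$ inputs and every $\ell\ge1$, at most $L$ lower outputs of level $\ell$ are $X$-light.

*Proof.* Consider a comparator with inputs $u,v$, where $\ell(u)\le\ell(v)$. If the levels are equal, then one light input makes the upper output light, and two light inputs make both outputs light. If $\ell(u)<\ell(v)$, then a light $u$ makes the upper output light, and a light $v$ makes the lower output light, because
$$\rho_X2^{\ell(v)}+2^{\ell(v)-1}\le\rho_X2^{\ell(v)+1}.$$
In each case the light inputs are matched with distinct light outputs of no smaller level.

Apply the comparators one at a time, and count the light wires of level at least $\ell$ among the $n$ current wires. This count never decreases. It increases at each comparator whose lower output is light and has level $\ell$, since both inputs of that comparator have smaller levels.

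It remains to bound the final count. A light output of $f$ of level at most $J$ has a witness of size at most $|X|+\rho_X2^J=k$, so it is one of the first $k$ outputs. By Observation 2, at most $|f|-J(n-k)$ of the other outputs have level above $J$. ∎

**Definition 6 (forest of a level).** A *leaf* of level $\ell$ is an input of $f$ if $\ell=0$, and a lower output of level $\ell$ otherwise. A *node* of level $\ell$ is a comparator whose inputs both have level $\ell$. From each leaf follow upper outputs for as long as the level stays $\ell$. These paths cover all wires of level $\ell$ and merge at the nodes. They form a binary forest $\mathcal T_\ell$.

**Lemma 6.** The forest $\mathcal T_0$ has at most $2L$ trees. If $k\ge\frac34\,2^J$, the same holds for every $\mathcal T_\ell$ with $\ell<J$.

*Proof.* By Observation 2, at most $k\le L$ trees end at outputs of $f$. Every other tree ends at a comparator whose second input has a smaller level, which is impossible for $\ell=0$. The lower output of this comparator has level $\ell+1$ and a witness of size at most $\frac34\,2^{\ell+1}$. If $k\ge\frac34\,2^J$, this output is $\emptyset$-light, and Lemma 5 applies. ∎

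### 6.2 Markings

**Definition 7 (marking).** Let $\Omega$ be a set of inputs. A *marking starting at level $\ell_0$* assigns a set $\sigma(e)\subseteq\Omega$ to each leaf $e$ of that level. It is extended, level by level, as follows.

1. A wire of $\mathcal T_\ell$ gets the union of the sets of the leaves that lead to it.
2. A node is *active* if both its inputs $u,v$ have nonempty sets. Its lower output then gets $\sigma(u)\cup\sigma(v)$. All other leaves of level $\ell+1$ get $\emptyset$.

An active node is *overlapping* if $\sigma(u)\cap\sigma(v)\ne\emptyset$. We say that $y$ *marks* $e$ if $y\in\sigma(e)$.

Induction along these rules, taking unions of witnesses at active nodes, gives:

**Observation 3.** Let $X$ be a set of inputs disjoint from $\Omega$, and let $\beta>0$. Suppose that whenever $y$ marks a starting leaf $e$, this leaf has a witness $S\ni y$ with $|S\setminus X|\le\beta2^{\ell(e)}$. Then the same holds for all marked wires. Moreover, the lower output $e$ of an overlapping node has a witness $S$ with $|S\setminus X|\le\beta2^{\ell(e)}-1$.

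For a marking with $|\Omega|=N$, define
$$F_h(t)=\frac1N\sum\big\{\,|\sigma(e)| : e\text{ is a leaf of level }\ell_0+h,\ |\sigma(e)|\le2^t\big\}.$$
The next lemma says that passing to the next level essentially integrates this function.

**Lemma 7.** Let $1\le h\le J$, $0<\mu\le\Lambda$ and $F_0(t_0)\ge\mu$. Assume that, for each $\ell$ with $\ell_0\le\ell<\ell_0+h$:

(i) $\mathcal T_\ell$ has at most $\Lambda$ trees;

(ii) $\mathcal T_\ell$ has at most $\Lambda$ overlapping nodes;

(iii) each element of $\Omega$ marks at most $\Lambda$ leaves of level $\ell+1$.

Put $\Delta=\log(5\Lambda/\mu)+J$. Then, for all $t\le\log N$,
$$F_h(t)\ge\frac{\mu}{h!}\,(t-t_0-h\Delta)_+^h .$$

*Proof.* Fix $0\le i<h$ and $t\le\log N$. Delete the unmarked wires from $\mathcal T_{\ell_0+i}$ and suppress the nodes left with one child. The result is a binary forest with at most $\Lambda$ trees, whose inner vertices are the active nodes.

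By (iii), at most $\Lambda N2^{-t}$ active nodes have more than $2^t$ marks on their lower output. Remove these nodes and the overlapping ones. Each removal adds at most two components. So the number of components is at most
$$K:=5\Lambda N2^{-t}.$$

For a marked leaf $e$ of this forest, let $z(e)$ be its depth in its component. Kraft's inequality gives $\sum_e2^{-z(e)}\le K$. Two leaves of one component have disjoint sets, because their paths meet at a node that is not overlapping. So the set on the lower output of a remaining node contains the disjoint union of the sets of its descendant leaves in that component. Summing over the remaining nodes,
$$NF_{i+1}(t)\ge\sum_e|\sigma(e)|\,z(e).$$

Put $R=\mu N/K=2^{t-\Delta+J}$. For $w>0$ and $z\ge0$, the inequality $\log y\le y$, with $y=R2^{-z}/w$, gives
$$w\,(\log(R/w))_+\le wz+R2^{-z}.$$
Sum this over the marked leaves, with $w=|\sigma(e)|$ and $z=z(e)$. The left sides add up to $N\int_{-\infty}^{\log R}F_i(u)\,du$. The right sides add up to at most $NF_{i+1}(t)+\mu N$. Therefore
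$$F_{i+1}(t)\ge\int_{-\infty}^{t-\Delta+J}F_i(u)\,du-\mu. \tag{6}$$

We finish by induction on $i$, starting from $F_0(u)\ge\mu$ for $u\ge t_0$. The upper limit in (6) is at most $\log N$, so the induction hypothesis applies to the integrand. Let $y=t-t_0-(i+1)\Delta$. There is nothing to prove if $y\le0$. Otherwise
$$F_{i+1}(t)\ge\mu\frac{(y+J)^{i+1}}{(i+1)!}-\mu\ge\mu\frac{y^{i+1}}{(i+1)!},$$
because $J^{i+1}\ge(i+1)!$. ∎

### 6.3 The bounds

**Theorem 3.** For every fixed $k$ that is not a power of two, with parameters as in (1),
$$E(n,k)\ge\frac r{a!}\log^an-O(\log^{a-1}n\,\log\log n).$$

*Proof.* Let $\Omega$ be the set of all inputs, and start a marking at level 0 with $\sigma(x)=\{x\}$. Observation 3 holds with $X=\emptyset$ and $\beta=1$.

For $\ell\le a$ and $|X|\le r$ we have $2^\ell-1\le\rho_X2^\ell$. Hence a leaf of level at most $a$ is $X$-light if an element of $X$ marks it, and it is $\emptyset$-light if it comes from an overlapping node. So Lemma 5 gives conditions (ii) and (iii) of Lemma 7 with $h=a$ and $\Lambda=2L$. Lemma 6 gives (i), since $a\ge2$ implies $k>\frac34\,2^J$.

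We may assume $L\le rd^a$, as otherwise the theorem holds. Lemma 7, with $\mu=1$, $t_0=0$ and $t=\log(n/d)$, then gives
$$F_a(t)\ge\frac1{a!}(\log n-O(\log d))^a .$$

Form $X$ from $r$ independent uniformly random inputs. A leaf of level $a$ with $pn$ marks, where $p\le1/d$, is marked by an element of $X$ with probability $1-(1-p)^r\ge rp(1-r/d)$. So the expected number of $X$-light leaves of level $a$ is at least $r(1-r/d)F_a(t)$. By Lemma 5, it is at most $L$. ∎

When $r$ takes its largest value, we can run the argument a second time, on the inputs that meet one fixed input.

**Theorem 4.** If $s\ge3$ and $r=2^{s-1}$ in (1), then $E(n,k)=\Omega(\log^an\,(\log\log n)^{s-2})$.

*Proof.* Put $b=a+1$ and $\rho=k/2^J=1-2^{-b}\ge3/4$. Lemma 6 applies to all levels below $J$. Assume that $n$ is large and that $L\le d^a\log^{s-2}d$, since otherwise there is nothing to prove.

*Step 1: choosing an input.* Let $\sigma$ be the marking from the proof of Theorem 3. Call a leaf $e$ of level 1 *small* if $0<|\sigma(e)|\le\sqrt n$. Let $D(x)\le L$ be the number of small leaves marked by $x$, and let $\mu_1$ be the average of $D(x)$ over all inputs. Lemma 7 with $h=1$ gives
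$$\mu_1=F_1(\tfrac12\log n)\ge d/3 .$$

Start a second marking $\sigma'$ at level 1, equal to $\sigma$ on the small leaves and empty on the others. Observation 3 again holds with $X=\emptyset$ and $\beta=1$. Let $M(x)$ be the number of leaves of level $b$ that $x$ marks in $\sigma'$. We claim that some input $x$ satisfies
$$M(x)\ge c\,d^a(D(x)+d),\qquad\text{where } c=\frac1{4\cdot3^a\,a!}. \tag{7}$$

Suppose not. We check the conditions of Lemma 7 for $\sigma'$, with $h=a$ and $\Lambda=2d^a(L+d)$. Condition (i) follows from Lemma 6. Condition (ii) follows from Lemma 5 with $X=\emptyset$, because $2^\ell-1\le\rho2^\ell$ for $\ell\le b$. Condition (iii) holds for leaves of level at most $a$ as in Theorem 3, and for level $b$ by our supposition.

Take $\mu=\mu_1$, $t_0=\frac12\log n$ and $t=\log n$. Since $\Delta=O(\log d)$, the lemma shows that the average of $M(x)$ is at least $\mu_1(d/3)^a/a!$. But by our supposition this average is less than
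$$c\,d^a(\mu_1+d)\le4c\,d^a\mu_1=\mu_1(d/3)^a/a! .$$
This contradiction proves the claim.

*Step 2: marking relative to this input.* Fix $x$ satisfying (7). For each small leaf $g$ marked by $x$, choose a witness $\{x,y_g\}$ with $y_g\ne x$. Let $\Omega'$ consist of exactly $N=D(x)+d$ inputs other than $x$, including all the $y_g$. Such a set exists because $N<n$.

By induction along Definition 7, every wire $e$ with $x\in\sigma'(e)$ has a witness of size at most $2^{\ell(e)}$ that contains $x$ and some $y_g$. For each of the $M(x)$ such leaves of level $b$, choose one such $y_g$ and put $\tau(e)=\{y_g\}$. Give the other leaves of level $b$ the empty set.

This defines a marking $\tau$ over $\Omega'$ starting at level $b$. It satisfies Observation 3 with $X=\{x\}$ and $\beta=\rho$, because $2^b-1=\rho2^b$. By (7), it has $F_0(0)\ge cd^a$.

For $\ell\le J-1$ and $|X|\le2\le r$, we have
$$\rho2^\ell-1\le(k-|X|)2^{\ell-J}=\rho_X2^\ell .$$
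So, up to level $J-1$, the lower outputs of the overlapping nodes of $\tau$ are $\{x\}$-light, and the leaves marked by $y$ are $\{x,y\}$-light. By Lemmas 5 and 6, we can apply Lemma 7 to $\tau$ with
$$h=J-1-b=s-2,\qquad\mu=cd^a,\qquad\Lambda=2d^a\log^{s-2}d,\qquad t_0=0 .$$
Now $\Delta=O(\log\log d)$ and $N\ge d$, so
$$F_{s-2}(\log N)\ge\frac{c\,d^a}{(s-2)!}\big(\log d-O(\log\log d)\big)^{s-2}.$$
The left side is the average number of leaves of level $J-1$ marked by an element of $\Omega'$. By Lemma 5, it is at most $L$. ∎

**Corollary 1.** For fixed $J$ and $s$:

1. if $1\le s<J$, then $E(n,2^J-2^s+1)=(1+o(1))\dfrac{\log^{J-s}n}{(J-s)!}$;
2. if $J\ge3$, then $E(n,2^J-2)=\Theta(\log^{J-2}n)$;
3. if $J\ge4$, then $E(n,2^J-4)=\Theta(\log^{J-3}n\,\log\log n)$.

*Proof.* In the first case $r=1$ and $\lambda=a$, so Theorems 2(a) and 3 match. In the second, $s=r=2$, and we use Theorems 2(b) and 3. In the third, $s=3$ and $r=4$, and we use Theorems 2(b) and 4. ∎

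## 7 Conclusions

For fixed $k$ other than a power of two, the leading ones of $k-1$ determine the exponent of the excess to within less than one. When $k-1$ is a block of ones followed by a block of zeros, the splitters of the pairwise network can be completed to a network that is optimal in its first two terms.

By [5], our networks give arc-consistent encodings of $x_1+\dots+x_n<k$. For example, for fixed $p\ge1$, the constraint $x_1+\dots+x_n\le2^p$ corresponds to $k=2^p+1$, and the smallest such selection network has $(p+1)n+(1+o(1))\log n$ comparators. These results are asymptotic, and we have not optimized the constants that depend on $k$.

We have not determined the exact order of the excess for every $k$. The first value for which our bounds leave the exponent of $\log n$ open is $k=23$. It would be interesting to know whether $E(n,k)=(\log n)^{a+o(1)}$ for all $k$ considered here, or whether fractional exponents occur.
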